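\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\numberwithin{equation}{section}

\begin{document}

\title{Memory and speed of non-reversible Metropolis kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A guided Metropolis kernel attaches one bit, the direction, to the state. We determine how much speed can be obtained from a direction variable of any given size. For every well-conditioned log-concave target on $\R^d$, the best relaxation time among lifts of the random-walk Metropolis kernel with $K$ directions is of order $d/\sqrt{\min\{d,\log 2K\}}$. The lift may depend on the target in any way and may switch among arbitrarily many guiding rules. Thus $b\le d$ bits give a factor $\sqrt b$, and the square-root speed-up, which one bit can achieve on the line, needs order $d$ bits. The optimal lift hides a measure-preserving flow inside Gaussian increments. For kernels that reverse at each rejection, such as those of \citet{KS}, we also bound the gain in asymptotic variance. On product targets, no guiding statistic improves the average variance of the coordinates even by a constant factor.
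\end{abstract}

\section{Introduction}

\subsection{Direction variables and speed}

The random-walk Metropolis kernel forgets at each iteration where it was heading. The guided walk of \citet{Gus} remembers a sign, moves accordingly, and reverses the sign after a rejection. In one dimension, such a bit can reduce a convergence time of order $N^2$ to order $N$ \citep{DHN}.

\citet{KS} carried this idea to multivariate problems. They map the state space to a totally ordered set by a statistic $\Delta$, and the sign decides whether $\Delta$ should increase or decrease. The direction is still one bit, but there is much freedom in the choice of $\Delta$. Can a good statistic, or a large family of them, recover the one-dimensional speed-up? If not, how large must the direction variable be?

We answer these questions for the random-walk Metropolis kernel with its usual scaling, on any well-conditioned log-concave target in $\R^d$. Its relaxation time is of order $d$. We consider all Markov kernels on an extended space which have a direction variable with $K$ values, and whose step is a random-walk Metropolis step once the direction is averaged out. Theorem \ref{thm:main} states that the best relaxation time in this class is
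\begin{equation}\label{eq:law}
\text{of order }\ \frac{d}{\sqrt b},\qquad\text{where } b=\min\{d,\log 2K\}.
\end{equation}
This holds for each target and each $K$, with no logarithmic loss. So no system of orders changes the exponent of $d$. A gain of $d^{a}$, $0<a\le 1/2$, requires order $d^{2a}$ bits, and that many bits suffice.

The lower bound in (\ref{eq:law}) is short. A direction with $K$ values can shift the mean of a Gaussian increment by only about $\sqrt{\log K}$ standard deviations, and the $d$ coordinates must share this shift. Most of the work is in the upper bound. The shift has to persist for about $d/\sqrt b$ iterations and act on every function of the state, while the target stays exactly invariant and the averaged step stays exactly a Metropolis step.

For the guided kernel itself, (\ref{eq:law}) leaves room for a constant gain. Theorem \ref{thm:product} shows that on product targets the average gain in asymptotic variance over the coordinates is $1+o(1)$.

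\subsection{Literature review}

Lifts were formalised by \citet{CLP}. They characterised the best mixing time of a lift of a finite chain and showed that the gain is essentially at most a square root. See \citet{RS,AST,EL24} for continuous state spaces, other notions of lift, and diffusions. These results do not restrict the auxiliary variable. \citet{JSS} reduced the size of optimal lifts of finite chains by means of expanders. Their bounds hide powers of the logarithm of the number of states, which in our setting correspond to powers of $d$. We know of no earlier matching bounds for speed as a function of the number of directions in high dimension.

Lifted Metropolis kernels with one sign appear in \citet{Gus,TCV,Ma,KS}. \citet{AL} proved that they do not increase the asymptotic variance of their reversible counterpart, and \citet{GM} compared them with the original Metropolis--Hastings kernel. Section \ref{sec:guided} gives an inequality in the opposite direction. \citet{LZL} compare the guided walk with the random walk in the tails, and the preprint arXiv:2612.14512 studies Metropolis chains with a persistent velocity by flow Poincar\'e inequalities. \citet{Che} gives a dimension-dependent lower bound for a class of piecewise deterministic samplers.

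Several of our tools are borrowed. Maxima of $K$ Gaussian variables were used by \citet{PZ} to limit the gain from $K$ parallel proposals. The link between relaxation and the smallest singular value of the generator is developed in \citet{Cha,EL24,EL26}. Drifts $J\nabla U$ with $J$ antisymmetric go back to \citet{HHS}, and our normal motion is a zig-zag process \citep{BFR} along a vector field. Replacing a move by a path is the idea of \citet{DS}. Our test function is of the type used in hypocoercivity \citep{DMS,ADNR}.

\subsection{Construction of the paper}

Section \ref{sec:lift} defines directed lifts, states the main theorem and proves the lower bound. Section \ref{sec:guided} treats kernels that reverse at each rejection. Section \ref{sec:skeleton} introduces a fast stationary motion, the skeleton, and shows that one run of it can be replaced by two Metropolis steps. Section \ref{sec:optimal} builds the optimal lift from these steps. Limitations are discussed in Section \ref{sec:discussion}.

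\subsection{Some analytic concepts}\label{subsec:concepts}

Unless stated otherwise, $\Pi(\dif x)\propto e^{-U(x)}\dif x$ on $\R^d$, where
\[
U\in C^2,\qquad I\preceq\nabla^2U\preceq\kappa I,\qquad \min U=U(0)=0 .
\]
Then $2U\le|\nabla U|^2\le2\kappa U$. Let $P$ be the Metropolis kernel with proposal $\mathcal N_d(x,\sigma^2I)$, where $\sigma^2=\ell^2/d$. Its accepted moves have the symmetric flux and the Dirichlet form
\[
\Lambda(\dif x,\dif y)=\Pi(\dif x)\,\mathcal N_d(x,\sigma^2I)(\dif y)\min\{1,e^{U(x)-U(y)}\},\qquad
\mathcal E(u)=\frac12\int\{u(y)-u(x)\}^2\dif\Lambda .
\]
Positive constants $c$, $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\kappa$ and $\ell$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the operator norm of a matrix, and $\|\cdot\|$ for an $L^2$ norm. The space $L^2_0$ consists of the functions with mean zero.

For a vector field $w$, let $\nabla^*w=\nabla U\cdot w-\dv w$. If $w$ is $C^1$ with compact support, integration by parts gives
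\begin{equation}\label{eq:bochner}
\|\nabla^*w\|^2=\int\{\tr(\nabla w\nabla w)+w^\top\nabla^2U\,w\}\dif\Pi\le\|\nabla w\|^2+\kappa\|w\|^2 .
\end{equation}
In particular, for $\varphi\in C_c^\infty$,
\begin{equation}\label{eq:N}
N(\varphi)^2:=\|\nabla\varphi\|^2+\|\nabla^2\varphi\|^2\le\|\nabla^*\nabla\varphi\|^2 .
\end{equation}
The operator $\nabla^*\nabla$ is essentially self-adjoint on $C_c^\infty$ and its kernel consists of the constants \citep{BGL}. Hence the functions $\nabla^*\nabla\varphi$ are dense in $L_0^2(\Pi)$.

We also use the conductance profile bound of \citet{ALPW}. Under the assumptions above, it states that
\[
\Lambda(H\times H^c)\ge c\,\Pi(H)\min\Bigl\{1,\sqrt{d^{-1}\log(1/\Pi(H))}\Bigr\}\qquad\text{if } 0<\Pi(H)\le\tfrac12 .
\]
By Cheeger's inequality, this gives
\begin{align}
\|u\|^2&\lesssim d\,\mathcal E(u)&&\text{if } u\in L^2_0(\Pi),\label{eq:gap}\\
\|u\|^2&\lesssim\mathcal E(u)&&\text{if }\Pi(u\ne0)\le e^{-d/2}\text{ and } d\ge2 .\label{eq:small}
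\end{align}

\section{Directed lift}\label{sec:lift}

\subsection{Definition and main theorem}

\begin{definition}[$K$-directed lift]
Let $\Omega$ be a standard Borel space and let $\mathcal Z$ be a set with at most $K$ elements. Let $\widehat P$ be a Markov kernel on $\R^d\times\Omega\times\mathcal Z$ with invariant probability measure $\widehat\Pi$, and let $(X_n,\omega_n,Z_n)$ be the stationary chain. We call $\widehat P$ a $K$-directed lift of $P$ if $X_0\sim\Pi$ and, for some $a\in(0,1]$,
\[
\mathbb P(X_1\in\cdot\mid X_0,\omega_0)=(1-a)\delta_{X_0}+aP(X_0,\cdot).
\]
Its relaxation time $t(\widehat P)$ is the least $n$ such that $\|\widehat P^nf\|\le\|f\|/2$ for all $f\in L_0^2(\widehat\Pi)$.
\end{definition}

We call $z\in\mathcal Z$ the direction and $\omega\in\Omega$ the rule. The rule decides what each direction means, but by itself it says nothing about the next step. The number of rules is not restricted.

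\begin{example}[Guided kernels]
The $\Delta$-guided Metropolis kernel of \citet{KS} with a Gaussian random-walk proposal is a $2$-directed lift with one rule. Given a family $(\Delta_\omega)_{\omega\in\Omega}$ of unbiased statistics, we may also cycle through them or resample $\omega$ from time to time. The result is still a $2$-directed lift. This includes the linear statistics $\Delta_\omega x=\omega^\top x$, where $\omega$ ranges over the unit sphere.
\end{example}

\begin{example}[Finite lifts]
A lift in the sense of \citet{CLP} with at most $K$ copies of each state is a $K$-directed lift with one rule. The weights of the copies may depend on the position, and no skew-reversibility is required.
\end{example}

\begin{theorem}\label{thm:main}
Let $d,K\ge1$ and $b=\min\{d,\log2K\}$. Let $T(K)$ be the infimum of $t(\widehat P)$ over all $K$-directed lifts of $P$. Then
\[
\frac{1}{4\ell\sqrt\kappa}\,\frac d{\sqrt b}\le T(K)\le C(\kappa,\ell)\,\frac d{\sqrt b}.
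\]
The upper bound is attained by a lift with at most $d^{12}$ rules.
\end{theorem}

The last sentence allows us to count the rule as memory too. Among lifts with at most $M$ copies of each state in total, the best relaxation time is of order $d/\sqrt{\min\{d,\log2M\}}$ whenever $M\ge d^{13}$. To see this, apply the lower bound with $K=M$ and the upper bound with $K=\lfloor M/d^{12}\rfloor$.

\subsection{Speed limit}

The lower bound needs no convexity, and it already holds for the position alone.

\begin{proposition}\label{prop:lower}
Let $\Pi$ be any target whose covariance matrix has trace $\tau\in(0,\infty)$, and let $\sigma>0$ be arbitrary. Put $f_i(x)=x_i-\Pi(x_i)$. Every $K$-directed lift satisfies
\[
\sum_{i=1}^d\|\widehat P^nf_i-f_i\|^2\le4n^2\sigma^2b\qquad(n\ge1).
\]
In particular, $t(\widehat P)\ge\sqrt\tau/(4\sigma\sqrt b)$.
\end{proposition}

\begin{proof}
Let $\xi=X_1-X_0$ and $m=\E[\xi\mid X_0,\omega_0,Z_0]$. Write $m=|m|\,e(X_0,\omega_0,Z_0)$ with $|e|=1$. Since $\E|m|^2=\E[|m|\,\xi\cdot e]$, the Cauchy--Schwarz inequality gives
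\[
\E|m|^2\le\E\max_{z\in\mathcal Z}\{\xi\cdot e(X_0,\omega_0,z)\}^2 .
\]
Given $(X_0,\omega_0)$, the law of $\xi$ away from zero is dominated by $\mathcal N_d(0,\sigma^2I)$. For standard normal variables $g_1,\dots,g_K$ with any dependence,
\[
\E\max_zg_z^2\le4\log\sum_z\E e^{g_z^2/4}\le4\log2K .
\]
Also $\E|m|^2\le\E|\xi|^2\le\sigma^2d$. Therefore $\sum_i\|\widehat Pf_i-f_i\|^2=\E|m|^2\le4\sigma^2b$. The first claim follows by telescoping, because $\widehat P$ is a contraction. At $n=t(\widehat P)$ its left-hand side is at least $\tau/4$.
\end{proof}

In the setting of Section \ref{subsec:concepts},
\[
d=\E[(X_0-\E X_0)\cdot\nabla U(X_0)]\le\sqrt{\tau\,\E\tr\nabla^2U(X_0)}\le\sqrt{\tau\kappa d}.
\]
Thus $\tau\ge d/\kappa$, and the lower bound of Theorem \ref{thm:main} follows.

\section{Guided Metropolis kernel}\label{sec:guided}

\subsection{Gain in asymptotic variance}

In this subsection, $P$ is any Metropolis kernel on a general state space $E$, with Dirichlet form $\mathcal E$. Write $P(x,\dif y)=A(x,\dif y)+r(x)\delta_x(\dif y)$, where $A$ describes the accepted moves and $r$ is the rejection probability.

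\begin{definition}[Guided kernel]
Let $\theta:E\times E\to[-1,1]$ be measurable and antisymmetric. Suppose that $A_z(x,\dif y)=\{1+z\theta(x,y)\}A(x,\dif y)$ is sub-Markov for $z=\pm1$. The guided kernel $P_G$ moves from $(x,z)$ to $(y,z)$ according to $A_z$, and to $(x,-z)$ with the remaining probability.
\end{definition}

The $\Delta$-guided kernel is the case where $\theta(x,y)$ is $1$, $0$ or $-1$ according as $\Delta y$ is greater than, equal to or less than $\Delta x$. For $f\in L_0^2(\Pi)$, let
\[
\Var(f,P)=\lim_{\lambda\uparrow1}\Bigl\{\|f\|^2+2\sum_{n\ge1}\lambda^n\langle f,P^nf\rangle\Bigr\},
\]
and define $\Var(f,P_G)$ in the same way. For $\varphi:E\to\R^n$, let
\[
\Gamma_\varphi(x)=\int\{\varphi(y)-\varphi(x)\}\{\varphi(y)-\varphi(x)\}^\top A(x,\dif y).
\]

\begin{proposition}\label{prop:gain}
Suppose that $L=I-P$ has a spectral gap and that $\inf r>0$. For $f_1,\dots,f_n\in L^2_0(\Pi)$ and $\varphi_1,\dots,\varphi_n\in L^2(\Pi)$,
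\[
0\le\sum_i\{\Var(f_i,P)-\Var(f_i,P_G)\}\le2\sum_i\mathcal E(\varphi_i-L^{-1}f_i)+\int\frac{\|\Gamma_\varphi\|_\op}{r}\dif\Pi .
\]
\end{proposition}

The first inequality is due to \citet{AL}. To read the second, take $\varphi_i=L^{-1}f_i$. Then $\sum_i\{\Var(f_i,P)+\|f_i\|^2\}=\int\tr\Gamma_\varphi\,\dif\Pi$. The total variance is a trace, whereas the gain is controlled by a single eigenvalue.

\begin{proof}
Let $Du(x)=\int\theta(x,y)\{u(y)-u(x)\}A(x,\dif y)$. By reversibility, its adjoint is $D^*u(x)=-\int\theta(x,y)\{u(y)+u(x)\}A(x,\dif y)$. Writing functions as $u(x)+zw(x)$, we obtain
\[
(I-P_G)(u+zw)=(Lu+D^*w)+z\{-Du+(L+2r)w\}.
\]
The symmetric part of this operator is $L\oplus(L+2r)$, which is coercive on functions with mean zero. So the operator is invertible there. Eliminating $w$ gives
\begin{align*}
\tfrac12\{\Var(f,P_G)+\|f\|^2\}&=\langle f,\{L+D^*(L+2r)^{-1}D\}^{-1}f\rangle\\
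&=\sup_u\bigl\{2\langle f,u\rangle-\mathcal E(u)-\langle Du,(L+2r)^{-1}Du\rangle\bigr\}.
\end{align*}
The same formula with $D=0$ holds for $P$. Moreover,
\[
2\langle f,u\rangle-\mathcal E(u)=\langle f,L^{-1}f\rangle-\mathcal E(u-L^{-1}f),\qquad 0\preceq(L+2r)^{-1}\preceq(2r)^{-1}.
\]
Take $(f,u)=(f_i,\varphi_i)$ and sum over $i$. For a unit vector $e$, the Cauchy--Schwarz inequality gives $(e\cdot D\varphi)^2\le e^\top\Gamma_\varphi e$. Hence $\sum_i(D\varphi_i)^2\le\|\Gamma_\varphi\|_\op$, which completes the proof.
\end{proof}

\subsection{Product targets}

We return to the random-walk Metropolis kernel of Section \ref{subsec:concepts}.

\begin{theorem}\label{thm:product}
Let $U(x)=\sum_iU_1(x_i)$, where $U_1$ is fixed and $1\le U_1''\le\kappa$. Let $f\ne0$ be square integrable with mean zero under the one-dimensional marginal, and put $f_i(x)=f(x_i)$. Then, uniformly over all guided kernels $P_G$,
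\[
\frac1d\sum_{i=1}^d\frac{\Var(f_i,P_G)}{\Var(f_i,P)}\longrightarrow1\qquad(d\to\infty).
\]
\end{theorem}

\begin{proof}
Let $\zeta\sim\mathcal N_d(0,I)$. Since $U(x+\sigma\zeta)-U(x)\ge\sigma\nabla U(x)\cdot\zeta+\sigma^2|\zeta|^2/2$, we have $r\ge\{1-(1+\sigma^2)^{-d/2}\}/2\ge c$.

We first recall the generator limit of \citet{RGG} in the form that we need. Let $s=\ell^2\Pi(U_1'^2)=\ell^2\Pi(U_1'')$ and $\Sigma=\sum_{i\ge2}\{U_1(x_i+\sigma\zeta_i)-U_1(x_i)\}$. By Taylor's formula and the law of large numbers, the law of $\Sigma$ given $x$ tends weakly to $\mathcal N(s/2,s)$ in $\Pi$-probability. Let $p>0$ be the mass of $(-\infty,0)$ under this limit. The function $a_x(t)=\E\min\{1,e^{-t-\Sigma}\}$ is $1$-Lipschitz, with derivative $-\E[e^{-t-\Sigma};\Sigma>-t]$. Thus $a_x(0)\to2p$, and the derivative tends to $-p$ uniformly on shrinking neighbourhoods of zero, both in probability. For $w\in C_c^\infty(\R)$, regarded as a function of $x_1$,
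\[
-Lw(x)=\E\bigl[\{w(x_1+\sigma\zeta_1)-w(x_1)\}\,a_x\bigl(U_1(x_1+\sigma\zeta_1)-U_1(x_1)\bigr)\bigr].
\]
Expand $w$ to second order. This shows that $d\,Lw$ is bounded uniformly in $d$ and $x$, and converges in probability to $\ell^2p\,(U_1'w'-w'')$. So it also converges in $L^2$.

Fix $\eta>0$. By density, choose $w$ such that this limit is within $\eta$ of $f$, and put $\varphi_i(x)=d\,w(x_i)$. By (\ref{eq:gap}),
\[
\mathcal E(\varphi_i-L^{-1}f_i)\lesssim d\,\|L\varphi_i-f_i\|^2\le d\{\eta^2+o(1)\}.
\]
Under the proposal, the increments of the $w(x_i)$ are independent, with means and variances at most $C_w\sigma^2$ in absolute value. Hence $\|\Gamma_\varphi\|_\op\le d^2(C_w\sigma^2+dC_w^2\sigma^4)\le C_w'd$. Proposition \ref{prop:gain} now gives
\[
\limsup_{d\to\infty}\ \sup_{P_G}\ \frac1{d^2}\sum_i\{\Var(f_i,P)-\Var(f_i,P_G)\}\lesssim\eta^2 .
\]
Finally, $\Var(f_i,P)$ does not depend on $i$. It grows at least linearly in $d$, because $\langle f_1,L^{-1}f_1\rangle\ge\langle f,w_0\rangle^2/\mathcal E(w_0)$ for any fixed $w_0\in C_c^\infty(\R)$ that is not orthogonal to $f$. Let $\eta\to0$.
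\end{proof}

\section{Skeleton and bridge}\label{sec:skeleton}

We now prepare the upper bound. Let $d\ge2$, and fix an integer $1\le k\le d$, the number of bits.

\subsection{Skeleton}

We have $\int e^{(1-t)U}\dif\Pi\le(\kappa/t)^{d/2}$ for $t>0$. Markov's inequality, with $t=1/2$ and with a large $t$, gives constants $0<c_1<c_2$ such that
\[
H=\{c_1d\le U\le c_2d\}\quad\text{satisfies}\quad\Pi(H^c)\le e^{-d}.
\]
Choose a smooth $\chi:\R\to[0,1]$ equal to $1$ below $c_2$ and to $0$ above $2c_2$. Set
\[
v=\chi(U/d)\nabla U,\qquad V=v/\sqrt d .
\]
The field $v$ is $C^1$ with compact support, its derivative is symmetric, and
\begin{equation}\label{eq:v}
|v|\lesssim\sqrt d,\qquad\|\nabla v\|_\op\lesssim1,\qquad|V|\ge c\ \text{ on }H .
\end{equation}

A rule will be a tuple $\omega=(J_1,\dots,J_k)$ of antisymmetric $d\times d$ matrices. Write $J(g)=\sum_ag_aJ_a$, and let $\Omega$ be the compact set of tuples with
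\begin{equation}\label{eq:J}
\|J(g)\|_\op\le10|g|\qquad\text{for all } g\in\R^k .
\end{equation}
Let $\nu_0$ be the law under which all entries above the diagonals are independent $\mathcal N(0,1/d)$. For unit vectors $g,p,q$, the variable $p^\top J(g)q$ is then centred normal with variance at most $1/d$. Its supremum over $g,p,q$ is at most twice its largest absolute value on a product of $1/6$-nets with at most $13^{3d}$ points. Hence $\nu_0(\Omega^c)\le2\cdot13^{3d}e^{-25d/2}\le1/2$.

Let $\nu=\nu_0(\cdot\mid\Omega)$. This law is invariant under simultaneous orthogonal conjugation of the $J_a$, and under orthogonal transformations of the index $a$. Since $J_aq\perp q$, it follows that
\begin{equation}\label{eq:iso}
\int J(g)q\,\{J(g')q\}^\top\dif\nu=\beta\,(g\cdot g')\,\frac{|q|^2I-qq^\top}{d}
\end{equation}
for a number $\beta$. Under $\nu_0$ the same identity holds with $\beta=1$, and $d|J_1q|^2/|q|^2$ is chi-squared with $d-1$ degrees of freedom. As $\nu\le2\nu_0$, we have $\beta\asymp1$.

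\begin{definition}[Skeleton]
For $\varepsilon\in(0,1]$, put $h=\varepsilon/d$ and $\gamma=h\sqrt k$. Draw independently $Y_0\sim\Pi$, $\omega\sim\nu$, and $G\sim\mathcal N_k(0,I)$ conditioned on $|G|\le2\sqrt k$. Define $(Y_t,Z_t)_{0\le t\le1}$ by one of the following two runs, chosen by an independent fair coin.
\begin{enumerate}
\item In a \emph{tangential run}, $Z_t=\operatorname{sign}G\in\{-1,1\}^k$ and $\dot Y_t=hJ(G)v(Y_t)$.
\item In a \emph{normal run}, $Z_0$ is an independent uniform sign, $\dot Y_t=\gamma Z_tV(Y_t)$, and $Z_t$ flips at rate $\gamma\{Z_t\nabla^*V(Y_t)\}_+$.
\end{enumerate}
The directions of the two runs are regarded as distinct labels.
\end{definition}

A tangential run follows the level sets of $U$. As in the guided walk, the signs of $G$ will be remembered and their magnitudes redrawn. A normal run moves across the level sets.

The field $J(g)v$ is orthogonal to $\nabla U$ and has divergence $\tr\{J(g)\nabla v\}=0$. Thus $\nabla^*\{J(g)v\}=0$, and its flow preserves $\Pi$. The normal run has bounded rates, and the adjoint of its generator with respect to $\Pi\otimes\mathrm{uniform}$ is
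\begin{equation}\label{eq:adjoint}
\mathcal A^*f(x,z)=\gamma\bigl[-zV\cdot\nabla f(x,z)+(-z\nabla^*V)_+\{f(x,-z)-f(x,z)\}\bigr].
\end{equation}
This is the generator conjugated by $z\mapsto-z$. Consequently $Y_t\sim\Pi$ is independent of $(\omega,G,Z_t)$ for each $t$. Given $\omega$, the skeleton is stationary, and its law is unchanged if we reverse time and replace $(G,Z)$ by $(-G,-Z)$.

\subsection{Bridge property}

The displacement $Y_1-Y_0$ is not a Gaussian increment. We therefore insert a random point between the two ends, with a covariance that makes up the difference.

\begin{proposition}\label{prop:bridge}
There is $\varepsilon_0(\kappa,\ell)\in(0,1]$ such that, for $\varepsilon\le\varepsilon_0$, one can construct a random point $W$ with the following properties. The constants do not depend on $\varepsilon$.
\begin{enumerate}
\item[(a)] Given any $\omega\in\Omega$, the vectors $(Y_0,Z_0,W,Y_1,Z_1)$ and $(Y_1,-Z_1,W,Y_0,-Z_0)$ have the same law.
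\item[(b)] Given any $\omega\in\Omega$, the laws of $(Y_0,W)$ and $(W,Y_1)$ are at most $C\Lambda$.
\item[(c)] Let $\psi(x,\omega,z)$ be $C^1$ in $x$, and let $\nabla\psi_0$ be its gradient at $(Y_0,\omega,Z_0)$. Then
\[
\E\{\psi(W,\omega,Z_0)-\psi(Y_0,\omega,Z_0)\}^2\lesssim\sigma^2\,\E|\nabla\psi_0|^2+\E\bigl[\{hJ(G)v(Y_0)\cdot\nabla\psi_0\}^2;\ \text{tangential}\bigr].
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\omega$ and the type of run.

\emph{Completing the covariance.} Define the $d\times k$ matrix $B(x)$ by $B(x)g=hJ(g)v(x)/2$ in a tangential run, and put $B=0$ in a normal run. By (\ref{eq:v}) and (\ref{eq:J}),
\[
\|B(x)\|_\op\lesssim\varepsilon\sigma,\qquad\|B(x)-B(y)\|_\op\lesssim h|x-y| .
\]
For small $\varepsilon$, the matrix $S=(\sigma^2I-BB^\top)^{1/2}$ is $C^1$ in $x$ and has eigenvalues in $[\sigma/2,\sigma]$. The square root is $\sigma^{-1}$-Lipschitz in operator norm on symmetric matrices above $\sigma^2I/4$. So $\|S(x)-S(y)\|_\op\lesssim h|x-y|$. For $g\in\R^k$ and $\zeta\in\R^d$, consider the vector field
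\[
R(x)=B(x)g+S(x)\zeta .
\]
If $(g,\zeta)$ is standard normal, then $R(x)\sim\mathcal N_d(0,\sigma^2I)$ for every $x$. If $|g|\le2\sqrt k$ and $|\zeta|\le10\sqrt d$, then on all of $\R^d$
\begin{equation}\label{eq:R}
|R|\lesssim1,\qquad\|\nabla R\|_\op\lesssim\varepsilon d^{-1/2},\qquad|\nabla R|\lesssim\varepsilon .
\end{equation}

The quantities $\dv R(x)$ and $\nabla U(x)\cdot R(x)$ do not depend on $g$, and they are linear in $\zeta$. Their coefficient vectors have lengths at most $Chd=C\varepsilon$ and $\sigma|\nabla U(x)|$. Call $\zeta$ \emph{good for} $x$ if
\[
|\zeta|\le10\sqrt d,\qquad|\dv R(x)|\le1,\qquad\nabla U(x)\cdot R(x)\le c_3 .
\]
Choose the constant $c_3>0$ large and $\varepsilon_0$ small. Then a standard normal $\zeta$ is good with probability at least $0.97$ if $U(x)<2c_2d$, and at least $0.48$ for every $x$. For good $\zeta$ and $|g|\le2\sqrt k$, the bound $\nabla^2U\preceq\kappa I$ gives
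\begin{equation}\label{eq:energy}
U(x+tR(x))\le U(x)+C\qquad(0\le t\le1).
\end{equation}
Let $q_{x,g}$ be the law of $x+R(x)$ for standard normal $\zeta$, restricted to the event that $\zeta$ is good for $x$. It is a sub-probability measure.

\emph{Overlap.} Put $x=Y_0$ and $y=Y_1$. We claim that $q_{x,G}\wedge q_{y,-G}$ has mass at least $1/4$. If $U(x)\ge2c_2d$, then $y=x$ and $B(x)=0$, so the two measures coincide. Otherwise $U(y)<2c_2d$ too, since a rest point of a Lipschitz field cannot be reached. The two measures are then obtained by deleting mass at most $0.03$ from each of
\[
\mathcal N_d\bigl(x+B(x)G,\,S(x)^2\bigr)\qquad\text{and}\qquad\mathcal N_d\bigl(y-B(y)G,\,S(y)^2\bigr).
\]
In a normal run the covariances agree and $|x-y|\lesssim\gamma\lesssim\varepsilon\sigma$. In a tangential run, $|Y_t-x|\lesssim h\sqrt{kd}\le\varepsilon$ and $y-x=2\int_0^1B(Y_t)G\,\dif t$. So the means differ by at most $Ch\varepsilon\sqrt k\lesssim\varepsilon\sigma$, and $|S(x)-S(y)|\lesssim h\varepsilon\sqrt d\lesssim\varepsilon\sigma$. In both cases the Kullback--Leibler divergence of the two normal laws is $O(\varepsilon^2)$. The claim follows from Pinsker's inequality when $\varepsilon_0$ is small.

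Given the skeleton, draw $W$ from the normalisation of $q_{x,G}\wedge q_{y,-G}$. This prescription is unchanged by reversal, which proves (a).

\emph{Domination.} The conditional law of $W$ is at most $4q_{Y_0,G}$. The vector $G$ is independent of $Y_0$, and its law is at most $4/3$ times the standard normal law. By (\ref{eq:energy}), the law of $(Y_0,W)$ is therefore at most
\[
\tfrac{16}3\,\Pi(\dif x)\,\mathcal N_d(x,\sigma^2I)(\dif w)\,1_{\{U(w)\le U(x)+C\}}\le C'\Lambda(\dif x,\dif w).
\]
Together with (a), this proves (b).

\emph{Increments.} Fix $G$, $Z_0$, $\zeta$ with $|\zeta|\le10\sqrt d$, and $t\in[0,1]$. By (\ref{eq:R}), we may assume $\|\nabla R\|_\op\le1/2$. Then $x\mapsto x_t=x+tR(x)$ is a diffeomorphism. At points $x$ for which $\zeta$ is good, the power series of the logarithm gives
\[
\log\det(I+t\nabla R)\ge t\dv R-|\nabla R|^2\ge-C .
\]
By this and (\ref{eq:energy}), the image under $x\mapsto x_t$ of $\Pi$ restricted to these points is at most $C\Pi$. Also $|R(x)-R(x_t)|\lesssim\sigma$ by (\ref{eq:R}). Hence
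\[
\int_{\text{good}}\{\psi(x_1)-\psi(x)\}^2\dif\Pi
\le\int_0^1\!\!\int_{\text{good}}\{\nabla\psi(x_t)\cdot R(x)\}^2\dif\Pi\,\dif t
\lesssim\int\bigl\{(\nabla\psi\cdot R)^2+\sigma^2|\nabla\psi|^2\bigr\}\dif\Pi .
\]
The mean of $(\nabla\psi\cdot R)^2$ over $\zeta$ is at most $(\nabla\psi\cdot BG)^2+\sigma^2|\nabla\psi|^2$. Since the conditional law of $W$ is at most $4q_{Y_0,G}$, averaging proves (c).
\end{proof}

From now on $\varepsilon=\varepsilon_0$, so that
\begin{equation}\label{eq:gamma}
\gamma\asymp\sqrt k/d,\qquad\sigma^2\lesssim\gamma\le1 .
\end{equation}
The pair $(Y_t,Y_1)$ has the law of the two ends of a skeleton with parameter $(1-t)\varepsilon$. Applying (b) to that skeleton gives
\begin{equation}\label{eq:shift}
\E\{u(Y_1)-u(Y_t)\}^2\lesssim\mathcal E(u)\qquad(0\le t\le1,\ u\in L^2(\Pi)).
\end{equation}

\subsection{Test function}

The next proposition shows that the two runs together act equally in all directions of space. Let $\varphi\in C_c^\infty(\R^d)$ and $\beta_0=\beta\,\E|G_1|\asymp1$. Define
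\[
\psi(x,\omega,z)=\begin{cases}k^{-1/2}J(z)v\cdot\nabla\varphi&\text{for a tangential direction }z,\\
\beta_0\,z\,V\cdot\nabla\varphi&\text{for a normal direction }z.\end{cases}
\]
Put $\dot\psi=hJ(G)v\cdot\nabla\psi$ in a tangential run and $\dot\psi=-\mathcal A^*\psi$ in a normal run. A subscript $t$ denotes evaluation at $(Y_t,\omega,Z_t)$.

\begin{proposition}\label{prop:test}
For every square integrable $f(x,\omega,z)$ and every $t\in[0,1]$,
\begin{align}
\E[(\psi_1-\psi_0)f_1]&=\int_0^1\E[\dot\psi_sf_1]\,\dif s,\label{eq:dynkin}\\
\E[\dot\psi_t\mid Y_t]&=-\tfrac12\beta_0\gamma\,\nabla^*(|V|^2\nabla\varphi)(Y_t).\label{eq:mean}
\end{align}
Moreover,
\begin{equation}\label{eq:norms}
\E\psi_0^2+\gamma^{-2}\,\E\dot\psi_t^2+\gamma^{-1}\,\E\{\psi(W,\omega,Z_0)-\psi_0\}^2\lesssim N(\varphi)^2 .
\end{equation}
\end{proposition}

\begin{proof}
In a tangential run, (\ref{eq:dynkin}) is the chain rule. In a normal run, it is Dynkin's formula for the time-reversed process.

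Let $w=V\cdot\nabla\varphi$, $\mathsf n=wV$ and $\mathsf t=|V|^2\nabla\varphi-wV$. By (\ref{eq:v}), both $|V|$ and the Frobenius norm $|\nabla V|$ are bounded by constants. So (\ref{eq:bochner}) gives
\begin{equation}\label{eq:nt}
\|w\|+\|\nabla w\|+\|\nabla^*\mathsf n\|+\|\nabla^*\mathsf t\|\lesssim N(\varphi).
\end{equation}

\emph{Normal run.} By (\ref{eq:adjoint}),
\[
\dot\psi=\beta_0\gamma\{V\cdot\nabla w+2z(-z\nabla^*V)_+w\}.
\]
Its average over $z$ is $\beta_0\gamma(V\cdot\nabla w-w\nabla^*V)=-\beta_0\gamma\nabla^*\mathsf n$. Since $w\nabla^*V=\nabla^*\mathsf n+V\cdot\nabla w$, (\ref{eq:nt}) bounds the $L^2$ norms of $\psi$, $\nabla\psi$ and $\dot\psi/\gamma$ by $CN(\varphi)$.

\emph{Tangential run.} Let $D_g=J(g)v\cdot\nabla$, so that $\dot\psi=hk^{-1/2}D_GD_z\varphi$ with $z=\operatorname{sign}G$. As $\nabla^*\{J(g)v\}=0$, we have $D_gu=-\nabla^*\{uJ(g)v\}$. Hence (\ref{eq:iso}) yields
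\begin{equation}\label{eq:DD}
\int D_gD_{g'}\varphi\,\dif\nu=-\beta\,(g\cdot g')\,\nabla^*\mathsf t .
\end{equation}
Because $\E[G\cdot\operatorname{sign}G]=k\,\E|G_1|$, the average of $\dot\psi$ is $-\beta_0\gamma\nabla^*\mathsf t$. Combining the two runs proves (\ref{eq:mean}).

Next, $\nabla\psi=k^{-1/2}\{\nabla^2\varphi\,J(z)v+\nabla v\,J(z)^\top\nabla\varphi\}$. By (\ref{eq:v})--(\ref{eq:iso}), the norms of $\psi$ and $\nabla\psi$ are at most $CN(\varphi)$. To bound $\dot\psi$, fix $x$ and unit vectors $g,g'$, and write
\[
D_gD_{g'}\varphi=\{J(g)v\}^\top\nabla^2\varphi\,J(g')v+\nabla\varphi^\top J(g')\,\nabla v\,J(g)v .
\]
Under $\nu_0$, its mean is given by (\ref{eq:DD}) with $\beta=1$. For fixed $p,q$, the gradient of $p^\top J(g)q$ in the standardised Gaussian entries has squared length at most $|p|^2|q|^2/d$. So the product rule and the Gaussian Poincar\'e inequality bound the variance under $\nu_0$ by a constant times
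\[
\frac1d\int\bigl\{|v|^2|\nabla^2\varphi\,J_1v|^2+|\nabla\varphi|^2|J_1v|^2+|v|^2|J_1\nabla\varphi|^2\bigr\}\dif\nu_0\lesssim|\nabla^2\varphi|^2+|\nabla\varphi|^2 .
\]
Using $\nu\le2\nu_0$ and (\ref{eq:nt}), we get $\iint(D_gD_{g'}\varphi)^2\dif\nu\,\dif\Pi\lesssim N(\varphi)^2$. Since $|G||z|\le2k$, the norm of $\dot\psi$ is at most $C\gamma N(\varphi)$.

Finally, Proposition \ref{prop:bridge}(c) gives $\E\{\psi(W,\omega,Z_0)-\psi_0\}^2\lesssim(\sigma^2+\gamma^2)N(\varphi)^2$. By (\ref{eq:gamma}), this completes (\ref{eq:norms}).
\end{proof}

\section{Optimal lift}\label{sec:optimal}

\subsection{Step-by-step construction}

Let $\mathcal Z$ consist of the skeleton directions, the possible pairs $(Z_0,Z_1)$, and an idle direction $0$. It has $2^{k+1}+7$ elements. Let $\iota$ be the involution $z\mapsto-z$, $(z,z')\mapsto(-z',-z)$, $0\mapsto0$. It acts on states through the direction, and on functions by composition. Put
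\[
\Xi_0=(Y_0,\omega,Z_0),\qquad\Xi_*=(W,\omega,(Z_0,Z_1)),\qquad\Xi_1=(Y_1,\omega,Z_1),
\]
and let $F$ be the average of the laws of $(\Xi_0,\Xi_*)$ and $(\Xi_*,\Xi_1)$.

Since the skeleton is stationary, the two marginals of $F$ are the same measure $m$. By Proposition \ref{prop:bridge}(a), $F$ is invariant under $(\xi,\xi')\mapsto(\iota\xi',\iota\xi)$. Let $\overline F$ and $\overline m$ be obtained by forgetting the directions. By Proposition \ref{prop:bridge}(b), there is a constant $\eta>0$ such that $\eta\overline F\le(\Lambda\otimes\nu)/2$. Then also $\eta\overline m\le(\Pi\otimes\nu)/2$. Define
\[
\widehat\Pi=\eta m+(\Pi\otimes\nu-\eta\overline m)\otimes\delta_0 .
\]
Let $\widehat\Lambda$ be $1/8$ times the sum of the following four measures on pairs of states.
\begin{enumerate}
\item The directed moves $\eta F$.
\item The remaining Metropolis moves $\Lambda\otimes\nu-\eta\overline F$, from $(x,\omega,0)$ to $(y,\omega,0)$.
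\item Changes of direction from $(x,\omega,z)$ to $(x,\omega,0)$ with flux $\gamma\eta m$, and their reverses with the same flux.
\item Changes of rule from $(x,\omega,0)$ to $(x,\omega',0)$ with flux $\Pi(\dif x)\nu(\dif\omega)\nu(\dif\omega')/2$.
\end{enumerate}
The two marginals of $\widehat\Lambda$ agree and are at most $\widehat\Pi/2$. Let $\widehat P$ be the kernel that makes moves with flux $\widehat\Lambda$ under $\widehat\Pi$, and otherwise stays put.

This kernel is $\widehat\Pi$-invariant, holds with probability at least $1/2$, and satisfies $\widehat P^*=\iota\widehat P\iota$. Under $\widehat\Pi$, the pair $(x,\omega)$ has law $\Pi\otimes\nu$. Only the first two measures change the position, and their sum projects to $\Lambda\otimes\nu$. Therefore $\widehat P$ is a $(2^{k+1}+7)$-directed lift of $P$ with $a=1/8$.

The chain does not follow the skeleton, since at $\Xi_*$ it has forgotten $Y_0$ and the magnitudes of $G$. This causes no difficulty, because the estimates below involve only the law of two consecutive states.

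\subsection{Singular value bound}

Let $\widehat L=I-\widehat P$ and $\mathcal D(f)=\langle f,\widehat Lf\rangle=\frac12\int\{f(\xi')-f(\xi)\}^2\dif\widehat\Lambda$.

\begin{proposition}\label{prop:singular}
There is $d_0(\kappa,\ell)$ such that, for $d\ge d_0$ and $f\in L_0^2(\widehat\Pi)$,
\[
\gamma\|f-\iota f\|^2\lesssim\mathcal D(f)\qquad\text{and}\qquad\gamma\|f\|\lesssim\|\widehat Lf\| .
\]
\end{proposition}

\begin{proof}
Put $u(x)=\int f(x,\omega,0)\nu(\dif\omega)$ and $\mathcal D=\mathcal D(f)$. Add a constant to $f$ so that $\Pi(u)=0$. This does not decrease $\|f\|$, and it leaves the other quantities in the statement unchanged. Write $f_0,f_*,f_1$ for the values at $\Xi_0,\Xi_*,\Xi_1$. We have
\begin{equation}\label{eq:diss}
\E(f_*-f_1)^2\lesssim\mathcal D,\qquad\mathcal E(u)\lesssim\mathcal D,\qquad\gamma\|f-u\|^2\lesssim\mathcal D .
\end{equation}
The first bound comes from the first part of $\widehat\Lambda$. The second comes from the second part and Jensen's inequality, and the third from the last two parts. Since $\iota u=u$, the first claim follows.

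Take $\varphi\in C_c^\infty$, write $N=N(\varphi)$, and let $\psi$ be as in Proposition \ref{prop:test}. Extend it by $\psi(x,\omega,(z,z'))=\psi(x,\omega,z)$ and $\psi(x,\omega,0)=0$. Then $\|\psi\|\lesssim N$ by (\ref{eq:norms}). By the definition of $\widehat\Lambda$,
\[
\frac{16}\eta\langle\psi,\widehat Lf\rangle=\E[\psi_0(f_0-f_*)+\psi_*(f_*-f_1)]+2\gamma\int\psi\,\{f-f(\cdot,\cdot,0)\}\dif m .
\]
The last term is $O(N\sqrt{\gamma\mathcal D})$. As $\E[\psi_0f_0]=\E[\psi_1f_1]$, the expectation equals
\[
\E[(\psi_1-\psi_0)f_1]+\E[(\psi_*-\psi_0)(f_*-f_1)].
\]
By (\ref{eq:norms}) and (\ref{eq:diss}), the second term here is also $O(N\sqrt{\gamma\mathcal D})$. Apply (\ref{eq:dynkin}) to the first term, and replace $f_1$ by $u(Y_s)$ inside the integral. By (\ref{eq:shift}) and (\ref{eq:diss}), $\E\{f_1-u(Y_s)\}^2\lesssim\mathcal D/\gamma$. So this replacement again costs $O(N\sqrt{\gamma\mathcal D})$. Now (\ref{eq:mean}) gives
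\begin{equation}\label{eq:key}
\gamma\,\bigl|\langle\nabla^*(|V|^2\nabla\varphi),u\rangle\bigr|\lesssim N\bigl(\|\widehat Lf\|+\sqrt{\gamma\mathcal D}\bigr).
\end{equation}

We have $\nabla^*(|V|^2\nabla\varphi)=|V|^2\nabla^*\nabla\varphi-\nabla|V|^2\cdot\nabla\varphi$, and $\bigl|\nabla|V|^2\bigr|\lesssim d^{-1/2}$ by (\ref{eq:v}). Let $\nabla^*\nabla\varphi\to u$ in $L^2(\Pi)$. By (\ref{eq:N}), (\ref{eq:v}) and (\ref{eq:key}),
\begin{equation}\label{eq:bulk}
\gamma\Bigl(c\int_Hu^2\dif\Pi-Cd^{-1/2}\|u\|^2\Bigr)\lesssim\|u\|\bigl(\|\widehat Lf\|+\sqrt{\gamma\mathcal D}\bigr).
\end{equation}

It remains to control $u$ outside $H$. The function $w=(|u|-e^{d/4}\|u\|)_+$ vanishes outside a set of probability at most $e^{-d/2}$, and $\mathcal E(w)\le\mathcal E(u)$. By (\ref{eq:small}),
\[
\int_{H^c}u^2\dif\Pi\le2e^{d/2}\Pi(H^c)\|u\|^2+2\|w\|^2\le2e^{-d/2}\|u\|^2+C\mathcal D .
\]
Insert this in (\ref{eq:bulk}), take $d_0$ large, and use Young's inequality. We obtain $\gamma\|u\|^2\lesssim\|u\|\|\widehat Lf\|+\mathcal D$. Finally, $\|u\|\lesssim\|f\|$ and $\mathcal D\le\|f\|\|\widehat Lf\|$. With the third bound in (\ref{eq:diss}), this gives $\gamma\|f\|^2\lesssim\|f\|\|\widehat Lf\|$.
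\end{proof}

\subsection{Relaxation time}

A singular value bound alone does not exclude almost periodic behaviour. Here this is excluded by skew-reversibility and the first claim of Proposition \ref{prop:singular}.

\begin{proposition}\label{prop:relax}
Let $\widehat P$ be a $\widehat\Pi$-invariant kernel that holds with probability at least $1/2$, and let $\widehat P^*=\iota\widehat P\iota$ for a measure-preserving involution $\iota$. Suppose that, for some $s\in(0,1]$ and all $f\in L_0^2(\widehat\Pi)$,
\[
s\|f-\iota f\|^2\le\mathcal D(f),\qquad s\|f\|\le\|\widehat Lf\| .
\]
Then $t(\widehat P)\le220/s$.
\end{proposition}

\begin{proof}
Since $I-2\widehat L$ is a contraction, $\|\widehat Lf\|^2\le\mathcal D(f)$. Hence $\|f\|^2-\|\widehat Pf\|^2\ge\mathcal D(f)$.

Let $n=\lceil4/s\rceil$, and take $f\in L^2_0(\widehat\Pi)$ with $\|f\|=1$. Put $f^{(j)}=\widehat P^jf$ and $e_j=\|f^{(j)}-\iota f^{(j)}\|$. Suppose that $\|f^{(2n)}\|^2>15/16$. Summing the decrements gives $\sum_{j<2n}e_j^2\le1/(16s)\le n/16$.

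The number $\langle\iota f^{(i)},f^{(j)}\rangle=\langle\iota f,\widehat P^{i+j}f\rangle$ depends only on $i+j$. Thus, for $0\le i,j<n$,
\[
\langle f^{(2i)},f^{(2j)}\rangle\ge\langle\iota f^{(i+j)},f^{(i+j)}\rangle-e_{2i}=\|f^{(i+j)}\|^2-\tfrac12e_{i+j}^2-e_{2i}.
\]
Let $\bar f=n^{-1}\sum_{i<n}f^{(2i)}$. Averaging over $i$ and $j$ gives $\|\bar f\|^2\ge\frac{15}{16}-\frac1{32}-\frac14>\frac14$.

On the other hand, $\langle g,\widehat Pg\rangle\ge0$ for every $g$, so $\|(I+\widehat P)g\|\ge\|g\|$. Therefore
\[
s/2<\|\widehat L\bar f\|\le\|(I-\widehat P^2)\bar f\|\le2/n,
\]
a contradiction. Hence $\widehat P^{2n}$ has norm at most $(15/16)^{1/2}$ on $L^2_0(\widehat\Pi)$. Since $(15/16)^{11}<1/2$, we get $t(\widehat P)\le44n\le220/s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound was proved in Section \ref{sec:lift}. If $K<11$ or $d<d_0$, then $b$ is bounded, and the trivial lift $(I+P)/2$ gives the upper bound by (\ref{eq:gap}). Otherwise, let $k\le d$ be the largest integer with $2^{k+1}+7\le K$, so that $k\asymp b$. Propositions \ref{prop:singular} and \ref{prop:relax} give
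\[
t(\widehat P)\lesssim1/\gamma\asymp d/\sqrt b .
\]

It remains to make the set of rules finite. Proposition \ref{prop:bridge} was proved for each $\omega\in\Omega$ separately. Apart from this, the particular choice of $\nu$ matters only in Proposition \ref{prop:test}, through the integrals of $\psi^2$, $|\nabla\psi|^2$, $\dot\psi$ and $\dot\psi^2$. These are polynomials of degree at most four in the $kd(d-1)/2$ entries of $\omega$. Such polynomials form a space of dimension at most $d^{12}$. By Carath\'eodory's theorem, some probability measure on at most $d^{12}$ points of $\Omega$ gives all of them the same integrals as $\nu$. We use it in place of $\nu$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For the random-walk Metropolis kernel in high dimension, the attainable speed-up is fixed by the number of directions. No choice or mixture of guiding statistics can replace additional bits. This does not conflict with the experiments of \citet{KS}. They measure the efficiency for one function, the log-likelihood, and for one function the trace and the operator norm in Proposition \ref{prop:gain} coincide. Their Haar mixture also changes the proposal itself, which is a separate source of gain. Proposition \ref{prop:gain} applies to Haar-mixture proposals under its stated assumptions, whereas Theorems \ref{thm:main} and \ref{thm:product} concern Gaussian random-walk proposals.

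The upper bound is an existence result. The lift uses the gradient of the target, and we have not shown that its transitions can be simulated cheaply. We have also not tracked the dependence of the upper bound on $\kappa$.

Two questions remain open here. If rules are counted as memory and the total number of copies is unbounded but smaller than $d^{13}$, our bounds may differ by a factor $\sqrt{\log d}$. We also expect Theorem \ref{thm:product} to hold for all well-conditioned log-concave targets. By Proposition \ref{prop:gain}, it would suffice to approximate the solutions of the Poisson equations, in Dirichlet norm, by maps whose increments spread over many directions.

\end{document}
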